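\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Mall}{\mathcal{M}_{\mathrm{all}}}
\newcommand{\hM}{{\hat M}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spanof}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Ordinary variable selection needs PoSI protection}
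\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PoSI intervals of Berk, Brown, Buja, Zhang and Zhao are valid after
every variable selection procedure. They are commonly thought to be far
too wide for the procedures in actual use, because their constant is
calibrated against a deliberate hunt for significance. We show that
ordinary procedures can hunt nearly as well. For every full-rank design
with balanced folds, $V$-fold cross-validation needs the fraction $1-1/V$
of the PoSI constant, up to a root-logarithmic additive term. For every
full-rank design, AIC and BIC with a suitable cap on one variance
inflation factor need the whole constant, up to such a term. For every
well-conditioned design, the lasso needs the constant up to a logarithmic
factor. On a suitable fixed list of candidate predictors, so does every
procedure, formal or informal, that retains no insignificant predictor
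and omits no highly significant one. For a class of weakly collinear
designs we find the procedure-specific constants to first order: AIC
needs more than 98\% of the PoSI constant and BIC needs all of it.
\end{abstract}

\section{Introduction: The problem with procedure-specific constants}

Confidence intervals for regression coefficients lose their guarantees
when the predictors have been chosen with the help of the response.
\citet{BBBZZ} restore the guarantees by replacing the usual quantile with
a larger number, the PoSI constant, which gives simultaneous coverage for
all coefficients in all submodels. With $p$ predictors this constant lies
between the orders $\sqrt{\log p}$ and $\sqrt p$, depending on the design.
It cannot be lowered if all selection procedures are to be covered,
because it is attained by ``significance hunting,'' the procedure that
searches the submodels for the largest $t$-statistic.

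The standing objection is that careful analysts do not hunt for
significance. They select by AIC, BIC, stepwise testing, cross-validation
or the lasso, all of which aim at a good and parsimonious fit. Each such
procedure has its own smallest valid constant, and one would expect it to
be much smaller than the universal one when $p$ is large. Berk et al.\
raise the problem of finding these constants in their Section~4.3 and
return to it among their open problems. The answer decides how much of
the width of PoSI intervals is really the price of universality.

We show that in broad circumstances very little of it is. Two mechanisms
are responsible.
\begin{itemize}
\item If the mean of the response points along a column of the dual
design, then all of the signal that a submodel captures is carried by one
adjusted predictor. Among submodels that capture the same amount, the best
fit is the one with the largest error in that predictor's coefficient.
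Selection by fit is then significance hunting.
\item If many control variables are on the border of being selected, each
is kept or dropped according to its own noise. Each decision moves the
$t$-statistic of another predictor slightly, and all the movements can
have the same sign. In a well-conditioned design this effect accounts for
the PoSI constant up to a logarithmic factor.
\end{itemize}
The resulting lower bounds hold design by design and in finite samples.
For weakly collinear designs they can be matched from above. For example,
with $n$ observations on $p$ independent Gaussian predictors and
$\sqrt{n\log n}\ll p\ll n/\log n$, the constant for BIC and the PoSI
constant are both asymptotic to $p/(\pi\sqrt n)$.

The framework is that of Berk et al., with known error variance as in
their asymptotic results. The targets are the coefficients of the
selected model, the intervals are built around its least squares
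estimates, and coverage is required for every mean vector. Our bounds
describe the least favorable mean. They leave room for methods that
recenter the interval or that are shorter at favorable means.

That borderline coefficients are the hard case for post-selection
inference is a theme of \citet{LP05} and \citet{KL06}, whose targets are
the coefficients of the full model. For the present targets the closest
work is that of \citet{LPE15}. They compute procedure-specific constants
for two predictors and simulate AIC, BIC and the lasso in larger designs.
They find that unadjusted intervals undercover only moderately, and they
set significance hunting aside as statistically unjustifiable.
\citet{ZWS21} prove that unadjusted intervals after the lasso are
asymptotically valid under conditions that make the selected model
essentially nonrandom. Corrections tailored to a procedure have been
obtained by conditioning \citep{LSST16}, by randomization \citep{ZJ23} and
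by localization \citep{ZF24}. \citet{BBN18} bound the PoSI constant itself
for nearly orthogonal designs. We know of no earlier lower bound for the
constant of a standard procedure in terms of the PoSI constant of a
general design.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:hunt} develops
the first mechanism, for cross-validation and penalized criteria, without
assumptions on collinearity. Section~\ref{sec:struct} develops the second,
for the lasso and for a class of procedures that includes informal ones.
Section~\ref{sec:ex} gives the first-order constants and an example that
marks the limits of the phenomenon. Section~\ref{sec:disc} is a
discussion, and the longer proofs are in the Appendix.

\section{Targets of inference and assumptions}\label{sec:setup}

\subsection{Universal and procedure-specific constants}

Let $Y=\mu+Z$ with $\mu\in\reals^n$ arbitrary and $Z\sim\cN(0,I)$. The
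design $X=(X_1,\dots,X_p)$ is fixed and has columns of unit length. A
model is a set $M\subset\{1,\dots,p\}$ such that $X_M$ has full column
rank, and $P_M$ is the projection onto $\spanof(X_M)$. A universe $\cM$ is
a nonempty collection of nonempty models, and $\Mall$ is the largest one.

For $j\in M$, let $X_{j\cdot M}$ be the residual of $X_j$ on the other
predictors in $M$, and put
\[
h_{j\cdot M}=1/\|X_{j\cdot M}\|\ge1,\qquad
\ell_{j\cdot M}=X_{j\cdot M}/\|X_{j\cdot M}\|.
\]
The least squares estimate is
$\hat\beta_{j\cdot M}=h_{j\cdot M}\ell_{j\cdot M}^TY$ and its target is
$\beta_{j\cdot M}=\E\hat\beta_{j\cdot M}$. Its standard error is
$h_{j\cdot M}$ and its variance inflation factor is $h_{j\cdot M}^2$. We
distinguish the standardized error from the $t$-ratio printed by software:
\[
t_{j\cdot M}=(\hat\beta_{j\cdot M}-\beta_{j\cdot M})/h_{j\cdot M}
=\ell_{j\cdot M}^TZ,\qquad t^{(0)}_{j\cdot M}=\ell_{j\cdot M}^TY .
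\]

Fix $0<\alpha\le1/2$. The \emph{PoSI constant} $K(X,\cM)$ is the
$1-\alpha$ quantile of $\max_{j\in M\in\cM}|t_{j\cdot M}|$. A selection
procedure $\hM$ is a measurable function of $Y$ and possibly of
independent random numbers. Let $T=\max_{j\in\hM}|t_{j\cdot\hM}|$, with
$T=0$ if $\hM$ is empty. The \emph{procedure-specific constant} is
\[
K_*(\hM)=\inf\bigl\{x:\ \P_\mu[T\le x]\ge1-\alpha
\text{ for all }\mu\in\reals^n\bigr\}.
\]
It is the smallest multiplier for which the intervals
$\hat\beta_{j\cdot\hM}\pm K_*h_{j\cdot\hM}$, $j\in\hM$, are jointly valid.
If all nonempty values of $\hM$ lie in $\cM$, then
$K_*(\hM)\le K(X,\cM)$.

We prove each bound $K_*\ge x$ by exhibiting a mean with
$\P_\mu[T\ge x]\ge3/5$. The bound then extends to all jointly valid
intervals that contain the least squares estimates, even asymmetric ones
of random length: at that mean, with probability at least $3/5-\alpha$,
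one of them is at least $x$ standard errors long.

The letters $c$ and $C$ denote positive constants that depend at most on
$\alpha$, and matrix norms are operator norms. We use the Gaussian
concentration inequality \citep[Theorem~5.6]{BLM13}: if $f$ is
1-Lipschitz, then $\P[f(Z)\ge\E f(Z)+x]\le e^{-x^2/2}$ for $x>0$.

\subsection{Dual vectors}

As in Section~5.6 of \citet{BBBZZ}, the vectors
$h_{i\cdot F}\ell_{i\cdot F}$, $i\in F$, form the basis of $\spanof(X_F)$
dual to the predictors of a model $F$. Hence, for $M\subset F$ and
$j\in F$,
\begin{equation}\label{eq:dual}
P_M(h_{j\cdot F}\ell_{j\cdot F})=
\begin{cases}
h_{j\cdot M}\ell_{j\cdot M},& j\in M,\\
0,& j\notin M.
\end{cases}
\end{equation}
Indeed, both sides lie in $\spanof(X_M)$ and have the same inner products
with the $X_i$, $i\in M$. Counting dimensions, we also see that
\begin{equation}\label{eq:dual2}
P_F-P_M\ \text{ is the projection onto }
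\spanof\{\ell_{i\cdot F}:i\in F\setminus M\}.
\end{equation}

\section{Selection by fit as significance hunting}\label{sec:hunt}

In this section $\rank(X)=p$, the universe $\cM$ is arbitrary and
$K=K(X,\cM)$. Collinearity enters only through an iterated logarithm of
$\bar h=\max_{j\in M\in\cM}h_{j\cdot M}$, in the error term
\[
\Delta(L)=\bigl(\log(pL)+\log\log(e\bar h)\bigr)^{1/2},\qquad L\ge2 .
\]
If $L$ and $\log\bar h$ are at most polynomial in $p$, then
$\Delta(L)=O(\sqrt{\log p})$. This is the order of the PoSI constant of an
orthogonal design.

\subsection{Reduction to one layer of models}

Almost all of the PoSI constant is produced by one predictor, in models
that give it nearly the same standard error.

\begin{lem}[``One layer suffices'']\label{lem:layer}
For every $L\ge2$ there are a predictor $j$, a nonempty set
$\cC\subset\cM$ of models containing $j$, and a number $K_0$ with
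$K-C\Delta(L)\le K_0\le\sqrt p$, such that
\[
\P\Bigl[\max_{M\in\cC}t_{j\cdot M}\ge K_0\Bigr]\ge0.98
\quad\text{and}\quad
\min_{M\in\cC}h_{j\cdot M}\ge(1-1/L)h_0,
\]
where $h_0=\max_{M\in\cC}h_{j\cdot M}$.
\end{lem}

\begin{proof}
Classify the pairs $(j,M)$ by $j$ and by
$\lfloor L\log h_{j\cdot M}\rfloor$. There are $N\le p(1+L\log\bar h)$
nonempty classes, and each satisfies the last condition. The maximum of
$t_{j\cdot M}$ over a class is a 1-Lipschitz function of $Z$. Choose the
class where its expectation is largest, and call that expectation $e^*$.
Then $e^*\le\sqrt p$. By concentration and symmetry,
\[
\P\Bigl[\max_{j\in M\in\cM}|t_{j\cdot M}|>e^*+x\Bigr]\le2Ne^{-x^2/2},
\]
so $K\le e^*+\sqrt{2\log(2N/\alpha)}$. Take $K_0=e^*-3$ and note that
$e^{-9/2}<0.02$.
\end{proof}

For this $j$, let $w=h_{j\cdot F}\ell_{j\cdot F}$ with $F=\{1,\dots,p\}$.
By \eqref{eq:dual}, the part of $w$ that a model can fit points exactly
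along $\ell_{j\cdot M}$.

\subsection{Cross-validation}

Split the rows into $V\ge2$ fixed folds $(X^{(v)},Y^{(v)})$. Call the
folds \emph{balanced} if each has Gram matrix $G/V$, where $G=X^TX$. An
example is an experiment run with the same design at $V$ sites, and every
$G$ arises in this way. Cross-validation selects a minimizer over $\cM$ of
\[
\mathrm{CV}(M)=\sum_{v=1}^V
\bigl\|Y^{(v)}-X^{(v)}_M\hat\beta_M^{(-v)}\bigr\|^2,
\]
where $\hat\beta_M^{(-v)}$ is the least squares estimate without fold $v$.
The selected model is then refitted to all the data.

\begin{theorem}\label{thm:cv}
For every full-rank design with balanced folds and every universe,
\[
(1-1/V)K-C\Delta(2p)\ \le\ K_*(\hM_{\mathrm{CV}})\ \le\ K .
\]
\end{theorem}

\begin{proof}
Write $X^{(v)}=Q_vG^{1/2}/\sqrt V$, where $Q_v$ has orthonormal columns,
and put $y_v=Q_v^TY^{(v)}$. Let $\bar y$ be the mean of the $y_v$ and
$\bar y_{-v}$ their mean without $y_v$. We use canonical coordinates, in
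which the design is $G^{1/2}$ and the response is
$S=G^{-1/2}X^TY=\sqrt V\bar y$. Up to terms free of $M$,
\[
\mathrm{CV}(M)=\sum_v\|y_v-P_M\bar y_{-v}\|^2
=\sum_v\bigl(\|y_v\|^2-\|P_My_v\|^2+\|P_M(y_v-\bar y_{-v})\|^2\bigr).
\]
Let $q=1-1/V$ and define $\gamma>0$ by $1+\gamma^2=q^{-2}$. Since
$y_v-\bar y_{-v}=(y_v-\bar y)/q$, cross-validation maximizes
\[
J(M)=\|P_MS\|^2-\gamma^2\sum_{l=1}^{V-1}\|P_MD_l\|^2,
\]
where $D_1,\dots,D_{V-1}$ are orthonormal contrasts of the $y_v$. The
vectors $S,D_1,\dots,D_{V-1}$ have arbitrary means and independent
standard normal errors $Z_0,Z_1,\dots,Z_{V-1}$, and
$t_{j\cdot M}=\ell_{j\cdot M}^TZ_0$.

Apply Lemma~\ref{lem:layer} with $L=2p$. We may assume $K_0>2$, as the
claim is otherwise trivial. Put $\theta=K_0/h_0$ and choose
\[
\E S=\Lambda w,\qquad
\E D_1=\gamma^{-1}(\Lambda^2+\theta\Lambda/q)^{1/2}\,w,\qquad
\E D_l=0\quad(l>1).
\]
The vector $\tilde Z=q(Z_0-\gamma Z_1)$ is standard normal. Write
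$\tilde t_M=\ell_{j\cdot M}^T\tilde Z$ and $u_M=\theta h_{j\cdot M}$. By
\eqref{eq:dual}, for fixed errors and $\Lambda\to\infty$,
\[
\frac{\theta q}{\Lambda}J(M)\ \longrightarrow\ J_\infty(M)=
\begin{cases}
2u_M\tilde t_M-u_M^2,& j\in M,\\
0,& j\notin M.
\end{cases}
\]
Almost surely, models with different vectors $P_Mw$ have different values
of $J_\infty$. The maximizing vector $P_Mw$ is therefore a function of
$\tilde Z$, and cross-validation selects a model with this vector for all
large $\Lambda$.

On $\cC$ we have $K_0-1\le u_M\le K_0$. With probability at least $0.98$
some $M\in\cC$ has $\tilde t_M\ge K_0$, and then
$J_\infty(M)\ge K_0^2-(K_0-u_M)^2\ge K_0^2-1>0$. On this event a maximizer
$M^*$ of $J_\infty$ contains $j$ and has $\tilde t_{M^*}>0$. Since
$J_\infty(M^*)\le\tilde t_{M^*}^{\,2}$, it has $\tilde t_{M^*}\ge K_0-1$.

Finally, $Z_0=q\tilde Z+(1-q^2)^{1/2}Z'$ with $Z'$ standard normal and
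independent of $\tilde Z$. Thus $t_{j\cdot M^*}\ge q(K_0-1)-1$ with
probability at least $0.98\,\Phi(1)>0.8$. For large $\Lambda$ the same
inequality holds for the selected model with probability at least $3/5$.
\end{proof}

Whenever the PoSI constant is large compared with $\Delta(2p)$, ten-fold
cross-validation therefore needs about 90\% of it or more. The least
favorable mean differs between folds, as the framework permits.

\subsection{Penalized criteria with a collinearity screen}

\citet[Section~4.5]{BBBZZ} point out that screening by variance inflation
factors does not use the response and so needs no adjustment. Consider an
analyst who discards the models that inflate the variance of predictor $j$
by more than a factor $\kappa$, and selects among the rest by penalized
least squares:
\[
\hM_{j,\kappa}\in\arg\min\bigl\{\|Y-P_MY\|^2+\mathrm{pen}(M):\
M\in\cM,\ \ j\notin M\text{ or }h_{j\cdot M}^2\le\kappa\bigr\}.
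\]
Assume $0\le\mathrm{pen}(M)\le\Pi$. This covers AIC and $C_p$ with
$\Pi=2p$, BIC with $\Pi=p\log n$, and best subsets of a given size with
$\Pi=0$.

\begin{theorem}\label{thm:vif}
For every full-rank design, every universe and every such penalty there
are $j$ and $\kappa$ with
\[
K-C\Delta(\Pi+2p)\ \le\ K_*(\hM_{j,\kappa})\ \le\ K .
\]
The lower bound holds even if the full model is assumed to be correct.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:layer} with $L=\Pi+2p$; we may assume $K_0>4$. Take
$\kappa=h_0^2$ and $\mu=(L/h_0)w$. If $j\in M$, put
$u_M=Lh_{j\cdot M}/h_0$ and $t_M=t_{j\cdot M}$; otherwise put $u_M=t_M=0$.
By \eqref{eq:dual},
\[
\|P_MY\|^2=u_M^2+2u_Mt_M+\|P_MZ\|^2 .
\]
Every model that passes the screen has $u_M\le L$. The models in $\cC$
pass it and have $u_M\ge L-1$. With probability at least $0.88$, some
$M\in\cC$ has $t_M\ge K_0$ and the projection of $Z$ onto $\spanof(X)$ has
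squared length at most $10p$. The selected model then satisfies
\[
u_\hM^2+2u_\hM t_\hM\ge(L-1)^2+2(L-1)K_0-\Pi-10p\ge L^2+2L(K_0-4),
\]
because $2K_0\le L$ and $\Pi+10p\le5L$. Since $0\le u_\hM\le L$, it follows
that $j\in\hM$ and $t_{j\cdot\hM}\ge K_0-4$.
\end{proof}

\section{The structure of the problem in well-conditioned designs}
\label{sec:struct}

\subsection{Defensible procedures and the lasso}

We next treat a class of procedures defined only by what their final
output looks like. Let $F$ be a model that serves as the list of candidate
predictors. It is fixed before the response is seen.

\begin{definition}
Let $0<a\le b$. A procedure with values $\hM\subset F$ is
\emph{$(a,b)$-defensible on $F$} if it always satisfies
\begin{itemize}
\item[(D1)] $|t^{(0)}_{i\cdot\hM}|\ge a$ for all $i\in\hM$;
\item[(D2)] $|t^{(0)}_{i\cdot\hM\cup\{i\}}|\le b$ for all
$i\in F\setminus\hM$.
\end{itemize}
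We write $\omega=(\min(a,1)/\max(b,1))^4$.
\end{definition}

Adding a predictor lowers the residual sum of squares by the square of its
$t$-ratio. Hence any minimizer of $\|Y-P_MY\|^2+a^2|M|$, whether global or
only under single additions and deletions, is $(a,a)$-defensible. This
includes AIC and $C_p$ with $a=\sqrt2$, and BIC with $a=\sqrt{\log n}$.
Stepwise selection with entry and removal thresholds is defensible when
run to completion. So is any informal analysis that ends with, say, no
retained $t$-ratio below 1 and no omitted one above 3.

The \emph{lasso on $F$} selects the support of the minimizer of
$\frac12\|Y-X_F\beta\|^2+\lambda\|\beta\|_1$. The selected model is then
refitted by least squares.

\subsection{Comparison with the PoSI constant}

Let $\cM$ be closed under taking nonempty subsets. Examples are $\Mall$
and the models of at most a given size; we allow $p>n$. Let $\nu\le1$ be
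the smallest eigenvalue of $X_M^TX_M$ over $M\in\cM$, and put
\[
K=K(X,\cM),\qquad
\underline K=\frac{\nu^{3/2}K}{\log^{3/2}\bigl(e+p/(\nu K^2)\bigr)} .
\]

\begin{theorem}\label{thm:main}
There is a list $F\in\cM$, depending only on $X$ and $\cM$, such that:
\begin{enumerate}
\item[(1)] every $(a,b)$-defensible procedure on $F$ has
$c\,\omega\underline K\le K_*\le K$;
\item[(2)] the lasso on $F$ with any $\lambda\ge1$ has
$c\underline K\le K_*\le K$.
\end{enumerate}
If $\rank(X)=p$ and $\cM=\Mall$, then in addition:
\begin{enumerate}
\item[(3)] the lasso on all $p$ predictors with any
$\lambda\ge\sqrt{2\log(20p)}$ has $c\underline K\le K_*\le K$.
\end{enumerate}
\end{theorem}

Suppose $\nu$ is bounded away from zero. A constant that is valid for AIC
alone, whichever fixed list in $\cM$ it is run on, then becomes valid for
all selection procedures after multiplication by $O(\log^{3/2}p)$. If $K$
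has the Scheff\'e order $\sqrt p$, a bounded multiplier suffices. No bound
on the largest eigenvalue is assumed.

\subsection{The spread of a model}

The proof compares both constants with a geometric quantity. For a model
$M$, let $R_{ij}=\ell_{i\cdot M}^T\ell_{j\cdot M}$ be the correlation
between two of its coefficient estimates. Define the \emph{spread}
\[
W(M)=\max_{j\in M}\ \max_{\rho>0}\
\rho\cdot\#\{i\in M:|R_{ij}|\ge\rho\},\qquad
W=\max_{M\in\cM}W(M).
\]
Since $R_{jj}=1$, we have $W(M)\ge1$.

\begin{prop}\label{prop:upper}
$K\le C\nu^{-1/2}W\log^{3/2}(e+p/W^2)$.
\end{prop}

\begin{prop}\label{prop:lower}
Let $F$ be a model such that all eigenvalues of $X_F^TX_F$ are at least
$\nu$. For every $(a,b)$-defensible procedure on $F$ there is
$\mu\in\spanof(X_F)$ with
\[
\P_\mu\bigl[T\ge c\,\omega\,\nu\,W(F)\bigr]\ge0.7 .
\]
The same holds with $\omega=1$ for the lasso on $F$ with $\lambda\ge1$.
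\end{prop}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}, and
Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:main}. The first
proposition refines the use of H\"older's inequality with the marginal
scores $X_i^TZ$ by \citet{KBBCGZ20}. The second applies to any given list,
and $W(F)$ can be read off from one matrix inverse.

\subsection{Star designs inside general designs}

\citet[Section~6.2]{BBBZZ} obtain a PoSI constant of order $\sqrt p$ from
a ``star'': one primary predictor equally correlated with many orthogonal
controls. Proposition~\ref{prop:lower} rests on the fact that the dual
vectors of every well-conditioned model of large spread contain an
approximate star.

\begin{lem}[``Star extraction'']\label{lem:star}
Let $F$ be as in Proposition~\ref{prop:lower}, with correlation matrix
$R$, and let $0<\eps\le1/10$. There are $j\in F$,
$B\subset F\setminus\{j\}$ and $\rho>0$ such that
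\[
\rho\le|R_{ij}|\le2\rho\ \ (i\in B),\qquad
\|R_{BB}-I\|\le\eps,\qquad
|B|\rho\ge\eps^2\nu W(F)/162-2 .
\]
\end{lem}

\begin{proof}
Let $j$ and $\rho_0$ attain $W(F)=k_0\rho_0$. The sets
$B_l=\{i:2^l\rho_0\le|R_{ij}|<2^{l+1}\rho_0\}$, $l\ge0$, have $k_0$
elements in total, so one of them has $|B_l|\ge2^{-l-1}k_0$. With
$\rho=2^l\rho_0\le1$ this gives $|B_l|\rho\ge W(F)/2$. Moreover,
$R=\diag(h)^{-1}(X_F^TX_F)^{-1}\diag(h)^{-1}$ with
$h=(h_{i\cdot F})_{i\in F}$, so $\|R\|\le1/\nu$.

We use a two-sided form of the restricted invertibility theorem of
\citet{BT87}, due to \citet[Corollary~1.2]{You14}. If $U$ has $m$ columns
of unit length and $0<\eps'<1$, then it has a column submatrix with at
least $\lfloor\eps'^2m/(9\|U\|^2)\rfloor$ columns and all singular values
in $[1-\eps',1+\eps']$. Apply this to $(\ell_{i\cdot F})_{i\in B_l}$ with
$\eps'=\eps/3$, and remove $j$ if it was chosen.
\end{proof}

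The least favorable mean puts the predictors in $B$ near the selection
threshold and makes all others strong. The procedure then deletes a random
subset of $B$, and $t_{j\cdot\hM}$ acquires a bias proportional to
$|B|\rho$.

\section{Illustrative examples and asymptotic results}\label{sec:ex}

In this section $\rank(X)=p$, $K=K(X,\Mall)$, and all procedures run on
the full list of $p$ predictors.

\subsection{Example 1: First-order constants under weak collinearity}

Let $H=X^TX-I$, $\delta=\|H\|$ and $\Gamma=\max_j\sum_i|H_{ij}|$. Always
$\Gamma\le\delta\sqrt p$. We consider sequences of designs with
$p\to\infty$ whose correlations are weak but widespread:
\begin{equation}\label{eq:weak}
\delta\to0,\qquad\delta\sqrt p=O(\Gamma),\qquad
\Gamma/\sqrt{\log p}\to\infty .
\end{equation}
The star design qualifies if its common correlation $\rho$ satisfies
$\sqrt{\log p}/p\ll\rho\ll p^{-1/2}$. Define
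\[
\psi(a)=\max_{m\in\reals}\bigl(e^{-(m-a)^2/2}-e^{-(m+a)^2/2}\bigr),
\qquad\text{so that}\quad 1-e^{-2a^2}\le\psi(a)\le1 .
\]

\begin{theorem}\label{thm:exact}
Under \eqref{eq:weak}, $K\sim\Gamma/\sqrt{2\pi}$. Let $\hM$ be either an
$(a,a)$-defensible procedure with $a\delta\to0$, or the lasso with
$\lambda=a>0$, where $a$ may depend on $p$. Then
\[
K_*(\hM)/K=\psi(a)+o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The limiting ratio exceeds
$0.98$ for AIC and $0.999$ for stepwise testing at the 5\% level. It
equals 1 for BIC if $\delta^2\log n\to0$, and for the lasso if
$\lambda\to\infty$. Raising the selection threshold therefore gives no
protection.

\subsection{Example 2: Independent Gaussian predictors}

The collinearity created by sampling alone is enough.

\begin{cor}\label{cor:gauss}
Let $X$ be an $n\times p$ matrix of independent standard normal entries
with its columns normalized, and condition on $X$.
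\begin{enumerate}
\item[(1)] If $\sqrt{n\log n}\ll p\ll n$, then in probability
$K\sim p/(\pi\sqrt n)$, and Theorem~\ref{thm:exact} applies with
$\delta=O_P(\sqrt{p/n})$.
\item[(2)] If $p/n$ has a limit in $(0,1)$, then there is $c'>0$ such
that, with probability tending to one, all $(a,b)$-defensible procedures
have $K_*\ge c'\omega\sqrt p$ and the lasso with any $\lambda\ge1$ has
$K_*\ge c'\sqrt p$.
\end{enumerate}
\end{cor}

The proof is in Appendix~\ref{app:gauss}. In the second regime plain AIC
needs a constant of the Scheff\'e order.

\subsection{Example 3: Where the PoSI constant is conservative}

Some qualification, such as the screen in Theorem~\ref{thm:vif} or the
hypotheses of Theorem~\ref{thm:main}, is unavoidable. The PoSI constant
can be driven by models that defensible procedures almost never select.

\begin{prop}\label{prop:counter}
For even $p\to\infty$ there are full-rank designs with $K\ge c\sqrt p$ on
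which, for fixed $a$ and $b$ and all large $p$, every $(a,b)$-defensible
procedure on the full list has $K_*\le C\sqrt{\log p}$.
\end{prop}

The design is a star whose primary predictor is present in many nearly
identical copies; see Appendix~\ref{app:counter}.

\section{Summary and discussion}\label{sec:disc}

We compared the universal PoSI constant with the smallest constants that
are valid for particular selection procedures. Cross-validation with
balanced folds and suitably screened penalized criteria reproduce
significance hunting in every full-rank design. In well-conditioned
designs the lasso comes within a logarithmic factor of it, and so does
every defensible procedure on a suitable list. Under weak and widespread
collinearity the standard procedures need all, or nearly all, of the
constant. In these settings an analyst who reports least squares estimates
with a fixed multiple of their standard errors gains little by committing
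to a procedure in advance. A substantial gain requires a change in the
form of the interval or a procedure outside these classes, such as a
suitably randomized one.

Several questions remain open:
\begin{itemize}
\item Part (3) of Theorem~\ref{thm:main} removes the choice of list for
the lasso, using the continuity of its residual. We do not know whether
the same is possible for all-subsets selection with a penalty of order
$\log p$ per predictor.
\item We do not know whether the logarithmic factor in $\underline K$ is
needed for $\cM=\Mall$, nor the best power of $\nu$.
\item Theorem~\ref{thm:cv} uses fixed balanced folds. Randomly drawn folds
would require another argument.
\end{itemize}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Write $\ell_{j\cdot M}=\sum_{i\in M}\theta_iX_i$. Then
$\|\theta\|\le\nu^{-1/2}$, and by duality $\theta_i=h_{i\cdot M}R_{ij}$.
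Since $h_{i\cdot M}\le\nu^{-1/2}$, the $k$th largest $|\theta_i|$ is at
most $\nu^{-1/2}W/k$. Let $\xi_1\ge\dots\ge\xi_p$ be the ordered values of
the $|X_i^TZ|$ and let $k_0=\min(p,\lceil W^2\rceil)$. Then
\[
\max_{j\in M\in\cM}|t_{j\cdot M}|\le\nu^{-1/2}
\Bigl[\Bigl(\sum_{k\le k_0}\xi_k^2\Bigr)^{1/2}
+W\sum_{k_0<k\le p}\xi_k/k\Bigr].
\]
Each $X_i^TZ$ is standard normal, so Jensen's inequality gives
\[
\exp\Bigl(\frac1{4k}\,\E\sum_{i\le k}\xi_i^2\Bigr)
\le\frac1k\sum_{i\le p}\E e^{\xi_i^2/4}=\frac{\sqrt2\,p}{k}.
\]
Put $\mathcal L=\log(e+p/W^2)$. For $k\ge k_0$ we obtain
$\E\xi_k^2\le k^{-1}\E\sum_{i\le k}\xi_i^2\le8\mathcal L$. Also
$k_0\le2W^2$ and $\sum_{k_0<k\le p}1/k\le\mathcal L$. The bracket
therefore has expectation at most $CW\mathcal L^{3/2}$, and Markov's
inequality finishes the proof. \qed

\subsection{Deleting predictors from a nearly orthogonal block}

Let $F$ be a model, let $B\subset F$ and choose signs $s_i$. Let $U$ have
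columns $u_i=s_i\ell_{i\cdot F}$, $i\in B$, and suppose that
$\Sigma=U^TU$ satisfies $\|\Sigma-I\|\le\eps\le1/10$. Put
\[
Q=U\Sigma^{-1/2},\qquad g=Q^TZ\sim\cN(0,I),\qquad x=Q^TY,\qquad
y=U^TY=\Sigma^{1/2}x .
\]

\begin{lem}\label{lem:delete}
Let $D\subset B$ and $M=F\setminus D$.
\begin{enumerate}
\item[(1)] For $j\in M$ let
$r=(u_i^T\ell_{j\cdot F})_{i\in B\setminus\{j\}}$. There is $\eta>0$ with
$1-2\|r\|^2\le\eta^2\le1$ and
\[
\Bigl|\eta\,t_{j\cdot M}-t_{j\cdot F}+\sum_{i\in D}r_ig_i\Bigr|
\le3\eps\|r\|\,\|g\| .
\]
\item[(2)] Let $\tau_i=s_it^{(0)}_{i\cdot M\cup\{i\}}$ for $i\in B$. There
are $\eta_i\in[1-\eps,1+\eps]$ such that $\zeta_i=\eta_i\tau_i$ satisfies
$\|\zeta-y\|\le2\eps\|y_D\|$. In particular, $\|\tau-x\|\le5\eps\|x\|$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\|\Sigma^{\pm1/2}-I\|\le\eps$,
$\|\Sigma_{DD}^{-1}-I\|\le\eps/(1-\eps)$ and
$\|\Sigma_{B\setminus D,D}\|\le\eps$. By \eqref{eq:dual} and
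\eqref{eq:dual2}, with $\eta=h_{j\cdot M}/h_{j\cdot F}$,
\[
\eta\,\ell_{j\cdot M}=\ell_{j\cdot F}-U_D\Sigma_{DD}^{-1}r_D,\qquad
\eta^2=1-r_D^T\Sigma_{DD}^{-1}r_D .
\]
Since $U_D^TZ=(\Sigma^{1/2}g)_D$, we have
$\|\Sigma_{DD}^{-1}U_D^TZ-g_D\|\le3\eps\|g\|$. This proves (1).

For $i\in B\setminus D$ the same formula gives
\[
\eta_i\tau_i=y_i-\Sigma_{iD}\Sigma_{DD}^{-1}y_D,\qquad
1-2\eps^2\le\eta_i^2\le1 .
\]
For $i\in D$, the vector $s_i\ell_{i\cdot M\cup\{i\}}$ is the normalized
residual of $u_i$ on the other columns of $U_D$. Hence
\[
\eta_i\tau_i=(\Sigma_{DD}^{-1}y_D)_i,\qquad
\eta_i^2=(\Sigma_{DD}^{-1})_{ii}\in[1,(1-\eps)^{-1}].
\]
On each of $D$ and $B\setminus D$ the vector $\zeta-y$ has length at most
$\eps\|y_D\|/(1-\eps)$, which gives the first bound in (2). The second
follows from $\|\tau-\zeta\|\le\eps\|\zeta\|/(1-\eps)$ and
$\|y-x\|\le\eps\|x\|$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

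Take $j$, $B$ and $\rho$ from Lemma~\ref{lem:star}, with $\eps$ to be
chosen. Use the notation of Lemma~\ref{lem:delete} with
$s_i=\sgn R_{ij}$, and put $k=|B|$. Then
\[
\rho\le r_i\le2\rho,\qquad\|r\|\le2\rho\sqrt k,\qquad
\|r\|\le\|U\|\le1.1 .
\]
Let $A=F\setminus B$, $v=\sum_{i\in A}X_i$ and $D=B\setminus\hM$. Note
that $j\in A$ and $Q^Tv=0$.

For each kind of procedure we construct a possibly random mean in
$\spanof(X_F)$, containing a term $\Lambda v$, such that
$\P[A\subset\hM]\to1$ as $\Lambda\to\infty$. We then show that
\begin{equation}\label{eq:goal}
\eta\,t_{j\cdot\hM}\ge\Theta-\cE\ \text{ on }\{A\subset\hM\},\qquad
\cE\ge0,\qquad\E\cE\le4+\Theta/10,
\end{equation}
where $\Theta\ge c\,\omega\nu W(F)-1$ is a number free of $\Lambda$.

This suffices. By Markov's inequality, $\cE\le20+\Theta/2$ with
probability at least $0.8$. If $\Theta\ge80$, then since $0<\eta\le1$ we
get $T\ge\Theta/4$ with probability above $0.7$ for large $\Lambda$. The
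same then holds at some fixed value of the mean. If $\Theta<80$, then
$\omega\nu W(F)\le C$. In that case we use the construction with $B$
empty, which gives $\P[\hM=F]\to1$, and note that
$\P[|t_{j\cdot F}|\ge0.3]>0.76$.

\medskip\noindent\emph{Defensible procedures.}
We may assume $a\le1\le b$. Let $\eps^2=c_0(a/b)^3$, where $c_0$ is a
small absolute constant. The procedure may behave arbitrarily between its
thresholds, so we average over the mean. Take
\[
\mu=\Lambda v+Qm,\qquad
m_i\ \text{ independent and uniform on }[0,4b],
\]
so that $x=m+g$. If $M\subset F$ does not contain $A$, then
$v^T(I-P_M)v>0$, so $X_i^T(I-P_M)v\ne0$ for some $i\in F\setminus M$. For
this $i$ we have $|t^{(0)}_{i\cdot M\cup\{i\}}|\to\infty$ as
$\Lambda\to\infty$. By (D2), $\P[A\subset\hM]\to1$.

The $x_i$ are independent with density
$f(u)=(\Phi(u)-\Phi(u-4b))/(4b)$. Condition on $Y$ and on the random
numbers used by the procedure. Then $D$ is fixed, and the $g_i$ are
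independent standard normal variables truncated to $[x_i-4b,x_i]$. Their
means are $e(x_i)$, where $e=-f'/f$; this is Tweedie's formula
\citep{Efr11}. Directly from the truncated distribution,
\[
e(u)\le0\ \ (u\le2b),\qquad e(u)\le u\ \ (u\in\reals),\qquad
|e(u)|\le2\ \ (|u|\le1/2).
\]

On $\{A\subset\hM\}$ we have $\hM=F\setminus D$. With $\tau$ from
Lemma~\ref{lem:delete}(2), we claim that
\begin{equation}\label{eq:point}
e(x_i)\one\{i\in D\}\le e(x_i)\one\{|x_i|\le a/2\}+8(\tau_i-x_i)^2/a^2 .
\end{equation}
Only two cases need attention. If $|x_i|\le a/2$ and $i\notin D$, then
(D1) gives $|\tau_i-x_i|\ge a/2$, so the last term is at least 2. If
$x_i>2b$ and $i\in D$, then (D2) gives $|\tau_i-x_i|\ge x_i/2$, so the
last term is at least $x_i$. This proves \eqref{eq:point}.

The first term on the right of \eqref{eq:point} does not depend on the
procedure, and its expectation is
\[
f(-a/2)-f(a/2)\le-\frac{a\,(\phi(1/2)-\phi(7/2))}{4b}\le-\frac a{12b}.
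\]
Let $\Theta=k\rho a/(12b)$. Define
$S_1=\sum_{i\in D}r_i(g_i-e(x_i))$, and let $S_2$ be the centered version
of $\sum_{i\in B}r_ie(x_i)\one\{|x_i|\le a/2\}$. Both have second moment
at most $\|r\|^2$, by conditional independence for $S_1$ and by
independence for $S_2$. Lemma~\ref{lem:delete} and \eqref{eq:point} give
the first part of \eqref{eq:goal} with
\[
\cE=|t_{j\cdot F}|+|S_1|+|S_2|+3\eps\|r\|\,\|g\|
+400\rho\,\eps^2\|x\|^2/a^2 .
\]
Since $\E\|x\|^2\le7kb^2$,
\[
\E\cE\le4+k\rho\,(6\eps+2800\,\eps^2b^2/a^2)
\le4+k\rho\,(a/b)(6\sqrt{c_0}+2800c_0).
\]
This is at most $4+\Theta/10$ if $c_0$ is small. Finally,
Lemma~\ref{lem:star} gives $\Theta\ge c\,(a/b)^4\nu W(F)-1$.

\medskip\noindent\emph{The lasso.}
Let $\eps=10^{-3}$ and put $s_i=1$ for $i\in A$. Choose
$w\in\spanof(X_F)$ with $X_i^Tw=\lambda s_i$ for all $i\in F$, and take
$\mu=\Lambda v+w$. Write $u_-=\max(-u,0)$. In terms of
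$\theta=\beta-\Lambda\one_A$, the lasso criterion is, up to a term free of
$\theta$,
\[
\tfrac12\|Z-X_F\theta\|^2+2\lambda\sum_{i\in A}(\Lambda+\theta_i)_-
+2\lambda\sum_{i\in B}(s_i\theta_i)_- .
\]
Comparison with $\theta=0$ shows that the minimizer has
$\|X_F\theta\|\le2\|Z\|$. Hence, with probability tending to one,
$\Lambda+\theta_i>0$ for all $i\in A$. It is enough to prove
\eqref{eq:goal} on this event, on which $A\subset\hM$ and the penalty on
$A$ is inactive.

Minimize over $\theta_A$ and put $d_i=s_i\theta_i/h_{i\cdot F}$ for
$i\in B$. By \eqref{eq:dual2}, the vector $(I-P_A)X_B\theta_B$ lies in
$\spanof(U)$. Its inner product with $u_i$ is $d_i$, so it equals
$Q\Sigma^{-1/2}d$. Thus $d$ minimizes
\[
\tfrac12\|g-\Sigma^{-1/2}d\|^2
+2\lambda\sum_{i\in B}h_{i\cdot F}\,(d_i)_- .
\]
Let $\chi=d+\Sigma^{-1/2}g-\Sigma^{-1}d$. By the optimality conditions,
$i\in D$ if and only if $-2\lambda h_{i\cdot F}\le\chi_i\le0$. Comparison
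with $d=0$ gives $\|\Sigma^{-1/2}d\|\le2\|g\|$, and therefore
$\|\chi-g\|\le4\eps\|g\|$. Since $2\lambda h_{i\cdot F}\ge2$, checking the
cases $g_i>0$, $-1\le g_i\le0$ and $g_i<-1$ yields
\[
g_i\one\{i\in D\}\le g_i\one\{-1\le g_i\le0\}+|\chi_i-g_i| .
\]
The first term on the right has expectation $\phi(1)-\phi(0)<-1/7$. Let
$S_3$ be the centered version of $\sum_{i\in B}r_ig_i\one\{-1\le g_i\le0\}$.
By Lemma~\ref{lem:delete}(1), the first part of \eqref{eq:goal} holds with
\[
\Theta=k\rho/7,\qquad\cE=|t_{j\cdot F}|+|S_3|+7\eps\|r\|\,\|g\| .
\]
Here $\E\cE\le2.1+14\eps k\rho\le4+\Theta/10$, and
$\Theta\ge c\,\nu W(F)-1$ by Lemma~\ref{lem:star}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The upper bounds hold because the nonempty values of each procedure lie in
$\cM$. For the lower bounds choose $F$ with $W(F)=W$. Put
$u=\sqrt\nu K/W$ and $\mathcal L=\log(e+p/(\nu K^2))$. If $u>1$,
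Proposition~\ref{prop:upper} gives $u\le C(\mathcal L+2\log u)^{3/2}$. In
all cases, therefore, $u\le C\mathcal L^{3/2}$, that is,
$\nu W\ge c\underline K$. Parts (1) and (2) now follow from
Proposition~\ref{prop:lower}.

For (3), let $\mu$ be the mean that Proposition~\ref{prop:lower} provides
for the lasso on $F$, and let $\mathcal R(Y)$ be the residual of that
lasso. The residual is the projection of $Y$ onto the convex set
$\{z:\|X_F^Tz\|_\infty\le\lambda\}$ \citep{TT12}, so it is 1-Lipschitz in
$Y$. Adding to $Y$ a vector $w'$ orthogonal to $\spanof(X_F)$ adds $w'$ to
the residual and leaves the coefficients unchanged. Since $X$ has full
rank, we can choose such a $w'$ with
\[
X_i^Tw'=-\E\,X_i^T\mathcal R(\mu+Z)\qquad\text{for all }i\notin F .
\]
At the mean $\mu+w'$ the variables $X_i^T\mathcal R(Y)$, $i\notin F$, are
centered 1-Lipschitz functions of $Z$. They all lie in
$[-\lambda,\lambda]$ with probability at least
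$1-2pe^{-\lambda^2/2}\ge0.9$. On that event the solution on $F$, extended
by zeros, satisfies the optimality conditions of the lasso on all
predictors, whose solution is unique. So the latter has
$T\ge c\underline K$ with probability at least $0.7-0.1=3/5$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

All remainder terms below are uniform in $\mu$. Use
Lemma~\ref{lem:delete} with $B=F=\{1,\dots,p\}$ and $s_i=1$. We have
$(X^TX)^{-1}=I-H+O(\delta^2)$ in operator norm, and $H$ has zero diagonal.
Hence $h_{i\cdot F}=1+O(\delta^2)$, $\Sigma=I-H+O(\delta^2)$ and
$\eps=O(\delta)$. Also $|t_{j\cdot M}|\le\|g\|=O_P(\sqrt p)$,
$\max_j|t_{j\cdot F}|=O_P(\sqrt{\log p})$ and $\delta^2\sqrt p=o(\Gamma)$.
Part (1) of the lemma therefore gives, uniformly in $D$ and $j\notin D$,
\begin{equation}\label{eq:lin}
t_{j\cdot F\setminus D}=\sum_{i\in D}H_{ij}g_i+o_P(\Gamma).
\end{equation}
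Let $\varphi_{ij}$ be nonrandom functions with $|\varphi_{ij}(u)|\le|u|$.
The variables $\varphi_{ij}(g_i)$ are uniformly sub-Gaussian and
$\sum_iH_{ij}^2\le\delta^2$, so
\begin{equation}\label{eq:lln}
\max_j\Bigl|\sum_iH_{ij}\bigl(\varphi_{ij}(g_i)-\E\varphi_{ij}(g_i)\bigr)
\Bigr|=O_P(\delta\sqrt{\log p})=o_P(\Gamma).
\end{equation}
The maximum over $D$ of $\pm\sum_{i\in D}H_{ij}g_i$ is
$\sum_i\max(\pm H_{ij}g_i,0)$, which has expectation
$\sum_i|H_{ij}|/\sqrt{2\pi}$. Thus $K\sim\Gamma/\sqrt{2\pi}$.

Now let $D=F\setminus\hM$. For each procedure we find a nonrandom vector
$m=m(\mu)$, ranging over all of $\reals^p$, and a random vector $\zeta$
such that
\begin{equation}\label{eq:thr}
\|\zeta-m-g\|=o_P(\sqrt p),\qquad
\max_{i\in D}|\zeta_i|\le a+o(1),\qquad
\min_{i\notin D}|\zeta_i|\ge a-o(1).
\end{equation}

For a defensible procedure take $m=U^T\mu$ and $\zeta$ from
Lemma~\ref{lem:delete}(2). The last two conditions hold because
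$a\eps\to0$. From $\|\zeta_D-y_D\|\le2\eps\|y_D\|$ and (D2) we get
$\|y_D\|\le2a\sqrt p$. Since $y=m+\Sigma^{1/2}g$, it follows that
$\|\zeta-m-g\|\le4a\eps\sqrt p+\eps\|g\|$.

For the lasso with solution $\hat\beta(Y)$ take
\[
\zeta=\hat\beta(Y)+X^T(Y-X\hat\beta(Y))=X^TY-H\hat\beta(Y),
\]
and let $m$ be the value of $\zeta$ at $Y=\mu$. By the optimality
conditions, $i\in D$ if and only if $|\zeta_i|\le a$. The lasso fit is a
1-Lipschitz function of $P_FY$, so
$\|\hat\beta(Y)-\hat\beta(\mu)\|\le2\|g\|$ for large $p$. Moreover,
$X^TZ=\diag(h)^{-1}\Sigma^{-1/2}g$. Hence
$\|\zeta-m-g\|=O(\delta\|g\|)$. To obtain a prescribed $m$, let $\beta^0$
be its soft thresholding at $a$ and solve $X^T\mu=m+H\beta^0$. Then
$\hat\beta(\mu)=\beta^0$, as required.

Let $D_0=\{i:|m_i+g_i|\le a\}$ and fix $\eps'>0$. By \eqref{eq:thr}, for
large $p$ each index in the symmetric difference $D\triangle D_0$
satisfies
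\[
|\zeta_i-m_i-g_i|>\eps'\qquad\text{or}\qquad
\bigl||m_i+g_i|-a\bigr|\le2\eps' .
\]
There are $o_P(p)$ indices of the first kind, and the expected number of
the second kind is at most $4\eps'p$. Hence $|D\triangle D_0|=o_P(p)$, and
by H\"older's inequality
\[
\max_j\sum_{i\in D\triangle D_0}|H_{ij}g_i|
\le\delta\,|D\triangle D_0|^{1/4}\Bigl(\sum_ig_i^4\Bigr)^{1/4}
=o_P(\delta\sqrt p)=o_P(\Gamma).
\]
We may thus replace $D$ by $D_0$ in the sum in \eqref{eq:lin}. By
\eqref{eq:lln}, uniformly in $j\in\hM$,
\[
t_{j\cdot\hM}=\sum_iH_{ij}\bigl(\phi(m_i+a)-\phi(m_i-a)\bigr)+o_P(\Gamma).
\]
The sum is at most $\psi(a)\Gamma/\sqrt{2\pi}$ in absolute value, which
gives the upper bound on $K_*$. For the lower bound let $j$ attain
$\Gamma$, let $m^*$ attain $\psi(a)$, and take $m_i=-m^*\sgn H_{ij}$ for
$i\ne j$. The sum then equals $\psi(a)\Gamma/\sqrt{2\pi}$. By
\eqref{eq:thr}, the choice $m_j=a+p$ ensures that $j\in\hM$ with
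probability tending to one. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}

Let $\tilde X$ be the matrix before normalization. With probability at
least $1-2e^{-x^2/2}$ its singular values lie within $\sqrt p+x$ of
$\sqrt n$ \citep[Theorem~II.13]{DS01}.

(1) The singular value bound gives $\delta=O_P(\sqrt{p/n})$. For fixed
$j$, the $H_{ij}$ with $i\ne j$ are independent, and each is distributed
as a coordinate of a uniform unit vector in $\reals^n$. They are
sub-Gaussian on the scale $n^{-1/2}$, with
$\E|H_{ij}|\sim\sqrt{2/(\pi n)}$. A union bound over $j$ gives
$\Gamma=(1+o_P(1))\,p\sqrt{2/(\pi n)}$, so \eqref{eq:weak} holds in
probability.

(2) The following statements hold with probability tending to one, with
constants that depend on the limit of $p/n$. The condition number of
$\Omega=(\tilde X^T\tilde X)^{-1}$ is bounded, so $\nu$ is bounded below.
Let $\theta$ be the coefficient vector in the regression of $\tilde X_1$
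on the other columns. In the full model
$|R_{i1}|=|\theta_i|(\Omega_{11}/\Omega_{ii})^{1/2}$ for $i\ne1$. The
fitted vector has squared length distributed as $\chi^2_{p-1}$ and
$\|\tilde X\|^2=O(n)$, so $\|\theta\|$ is bounded below. By rotation
invariance the direction of $\theta$ is uniform, so at least half of the
$|\theta_i|$ exceed a fixed multiple of $p^{-1/2}$. The full model thus
has spread at least a fixed multiple of $\sqrt p$, and
Proposition~\ref{prop:lower} applies. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Let $p=2k$ with $k\ge3$, let $e_0,e_1,\dots,e_k,f_1,\dots,f_k$ be
orthonormal, and put $s=e_0+k^{-1/2}\sum_{i\ge1}e_i$. Up to normalization,
the predictors are the controls $e_1,\dots,e_k$ and the copies
$s+\eta f_l$, $l\le k$, where $\eta>0$. Consider a model with controls $I$
and copies $J$. Let $s_I$ be $s$ with the coordinates in $I$ set to zero,
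so that $1\le\|s_I\|^2\le2$. As $\eta\to0$, the adjusted predictors have
the following limiting directions:
\begin{itemize}
\item $s_I$ for copy $l$, if $J=\{l\}$;
\item $f_l-(|J|-1)^{-1}\sum_{l'\in J\setminus\{l\}}f_{l'}$ for copy $l$,
if $|J|\ge2$;
\item $e_i$ for control $i$, if $J$ is empty;
\item $e_i-k^{-1/2}s_{I\setminus\{i\}}/\|s_{I\setminus\{i\}}\|^2$ for
control $i$, if $J$ is not empty.
\end{itemize}
Fix $\eta$ small enough, depending on $k$. Taking $I=\{i\ge1:e_i^TZ<0\}$
in the first case shows that $K\ge c\sqrt p$. In the other cases the unit
vector $\ell_{j\cdot M}$ has $\ell_1$-norm at most 5 in the given basis.
Unless the selected model has exactly one copy, $T$ is therefore at most
five times the largest absolute coordinate of $Z$ in this basis.

Suppose that the selected model has $J=\{l\}$. The residuals of the
omitted copies on this model have a common length, at most $\sqrt2\,\eta$,
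and those of $l'$ and $l''$ differ by $\eta(f_{l'}-f_{l''})$. By (D2), the
$k-1$ independent normal variables $f_{l'}^TY$, $l'\ne l$, then lie within
$3b$ of one another. Conditioning on one of them and summing over $l$, we
see that this has probability at most $k(2\Phi(3b)-1)^{k-2}$ for every
$\mu$. The bound tends to zero, so $K_*\le C\sqrt{\log p}$ for large $p$.
\qed

\end{document}
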